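# The Price of Instance Optimality in Private Wasserstein Estimation Is Doubly Logarithmic

Claude

*Autonomous unpublished manuscript*

**Abstract.** An estimator of a probability measure is instance-optimal if, on every distribution, it competes with an oracle that knows the density within a factor of two. For the Wasserstein distance, such estimators are known up to polylogarithmic factors. We determine the best possible factor. Without privacy, the empirical measure is within a constant of the oracle in every fixed dimension. With $(\varepsilon,\delta)$-differential privacy on a grid of side $L$, the optimal factor has order
$$\min\Big\{\log\log L,\ \sqrt{(\log\log L)/\varepsilon}\Big\}$$
whenever $\varepsilon\le1$, $\delta\le1/n$ and the sample size satisfies $\varepsilon n\ge C\log L$. The upper bound extends to all finite doubling metric spaces. For constant $\varepsilon$, a polynomial-time estimator attains it with pure privacy.

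## 1 INTRODUCTION

The Wasserstein distance is a standard loss for learning distributions whose geometry matters, such as the locations of a population. Its worst-case rates have been studied extensively, both without privacy (Singh and Póczos, 2018; Weed and Bach, 2019) and with privacy (He et al., 2023; Boedihardjo et al., 2024). However, a population concentrated in a few towns or along a road is much easier to learn than the worst case. One would like a single estimator that benefits from all such structure.

Feldman et al. (2024) formalized this goal. Their benchmark for a distribution $\mu$ is the error of the best private algorithm that is given a constant-factor approximation of the density of $\mu$. They match it up to polylogarithmic factors by embedding the space in a hierarchically separated tree. On a grid of side $L$, both the depth and the distortion of that tree have order $\log L$. This leaves open how large the factor must be, and whether it can be constant even without privacy. We answer both questions.

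**Related Work.** The closest work is Feldman et al. (2024). They also treat general finite metrics and a stronger two-point benchmark on the line, which we do not consider. Without privacy, the error of the empirical measure is known up to constants for every law on the line (Bobkov and Ledoux, 2019) and for the uniform law on the square (Ajtai et al., 1984). Dong and Yi (2023) found a doubly logarithmic optimality ratio for privately releasing a scalar mean, under a different benchmark. Our lower bound, like theirs, is a packing over scales.

We use several established ideas: the private Assouad method (Acharya et al., 2021), couplings combined with group privacy (Karwa and Vadhan, 2018), greedy selection of balls (Mettu and Plaxton, 2003), and coarse-to-fine private localization (Biswas et al., 2020; Ghazi et al., 2020). We bound transport costs by edge lengths times the masses crossing them, as in the closed forms on trees and graphs (Evans and Matsen, 2012; Le et al., 2022). Our conversion of an oracle into a mechanism for all datasets is similar in spirit to the reduction of Bhaskara et al. (2012).

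**Contributions.** For spaces of bounded doubling dimension:

- we prove that the empirical measure is instance-optimal within a constant factor;
- we give a private estimator whose factor is doubly logarithmic in the aspect ratio and independent of $n$ and $\delta$;
- we prove a matching lower bound on grids and unweighted graphs, including the dependence on $\varepsilon$.

Section 2 fixes the setting. Section 3 presents the estimators and the main theorems, and Section 4 states the properties behind them. All proofs are in Section A of the supplementary.

## 2 PRELIMINARIES

Let $(M,d)$ be a finite metric space whose nonzero distances lie in $[1,\Delta]$. Balls $B(x,s)$ are closed. Put
$$h=2+\lceil\log_2\Delta\rceil,\qquad \Lambda=\ln h,\qquad \Gamma=\min\{\Lambda,\sqrt{\Lambda/\varepsilon}\}.$$

**Assumption 2.1 (Doubling).** For every $s>0$, no ball of radius $2s$ contains more than $\lambda$ points with pairwise distances greater than $s$.

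We write $a\lesssim b$ or $a=O(b)$ if $a\le Cb$ with $C$ depending only on $\lambda$. By iteration, a ball of radius $2^ls$ contains $O(\lambda^l)$ points with pairwise distances greater than $s$. In particular, $\ln|M|\lesssim h$.

Let $[x]$ be the unit mass at $x$, and let $|\nu|$ be the total mass of a nonnegative measure $\nu$. For a signed measure $\zeta$ of total mass zero, set
$$\|\zeta\|=\sup\{\zeta(f): f\text{ is 1-Lipschitz}\}.$$
The Wasserstein distance is $W(\mu,\nu)=\|\mu-\nu\|$.

An estimator $A$ maps a sample in $M^n$, $n\ge2$, to a random probability measure. It is $(\varepsilon,\delta)$-private if
$$\Pr(A(X)\in S)\le e^\varepsilon\Pr(A(X')\in S)+\delta$$
for all events $S$ and all samples $X,X'$ differing in one entry. Throughout, $0<\varepsilon\le1$ and $0\le\delta\le\varepsilon$.

**Definition 2.2 (Instance optimality).** Let $\mathcal N(\mu)$ be the set of probability measures $\nu$ with $\mu/2\le\nu\le2\mu$. Define
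$$\operatorname{err}(A,\nu)=\inf\Big\{s:\Pr_{X\sim\nu^n}\big(W(A(X),\nu)\le s\big)\ge\tfrac34\Big\},$$
$$R(\mu)=\inf_{A}\ \sup_{\nu\in\mathcal N(\mu)}\operatorname{err}(A,\nu),$$
where $A$ ranges over $(\varepsilon,\delta)$-private estimators. Without the privacy constraint, we write $R_\infty(\mu)$. A private estimator is *$K$-instance-optimal* if $\operatorname{err}(A,\mu)\le K R(\mu)$ for every $\mu$.

For $0<m\le1/2$, define the *mass radius* and its mean by
$$\rho_m(x)=\min\{s\ge0:\mu(B(x,s))>m\},\qquad q(m)=\int\rho_m\,d\mu .$$
The function $\rho_m$ is 1-Lipschitz and takes values in $\{0\}\cup[1,\Delta]$. Two balls of mass greater than $1/2$ intersect, so
$$\iint d(x,y)\,d\mu(x)\,d\mu(y)\le2q(1/2).\tag{2.1}$$

We need two greedy constructions. Fix $\theta=1/100$.

**Lemma 2.3 (Whitney partition).** Let $u\ge0$ be 1-Lipschitz. Repeatedly choose an uncovered point $x$ with the largest $u(x)$, and let its cell $C_x$ consist of the uncovered points of $B(x,\theta u(x))$. Distinct centers then satisfy $d(x,x')>\theta\max\{u(x),u(x')\}$. Moreover, there is an integer $\kappa\lesssim1$ such that each ball $B(p,u(p)/2)$ contains at most $\kappa$ centers.

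The *envelope* of a list of balls $(y,s)$ is the 1-Lipschitz function
$$u(p)=\min_{(y,s)}\{s+d(p,y)\}.$$

**Lemma 2.4 (Pruning).** Scan a list of balls by increasing radius. Keep $(y,s)$ if every previously kept center is farther than $4s$ from $y$. Let $Y$ be the set of kept centers and $u$ the envelope of the original list. Then the kept balls are disjoint, $d(p,Y)\le4u(p)$ for all $p$, and $u\ge s/2$ on each kept ball of radius $s$.

Let $Z_m$ be the set obtained by pruning the list $(x,\rho_m(x))_{x\in M}$, whose envelope is $\rho_m$. Each of these balls has mass greater than $m$. Therefore
$$d(p,Z_m)\le4\rho_m(p),\qquad \sum_{z\in Z_m}\rho_m(z)\le \frac{2q(m)}m.\tag{2.2}$$

## 3 INSTANCE-OPTIMAL ESTIMATORS

We begin without privacy. Let $\hat\mu_n$ be the empirical measure of $n$ independent draws from $\mu$.

**Theorem 3.1 (Empirical measure).** For every $\mu$,
$$\mathbb E\,W(\hat\mu_n,\mu)\lesssim R_\infty(\mu).$$
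The same holds for every law on $\mathbb R^k$ with a finite first moment, with a constant depending only on $k$.

The private estimator selects a support and then releases a histogram on it. Let $C_0$, and then $C_1$, be sufficiently large constants depending on $\lambda$. Assume $\varepsilon n\ge C_1h$, and set
$$m=\frac{C_0\Lambda}{\varepsilon n},\qquad n_*=\lfloor n/3\rfloor,\qquad m_j=2^jm,\qquad n_j=\lfloor 2^{-j/2}n/12\rfloor .\tag{3.1}$$
Let $J\ge0$ be the largest integer with $4\kappa m_J\le1/2$. Note that $2n_*+\sum_jn_j\le n$.

For $Y\subset M$, consider $(\varepsilon,\delta)$-private mechanisms that map a dataset in $Y^{n_*}$ to an integer histogram on $Y$ of mass $n_*$. Let $\operatorname{Opt}(Y)$ be the least $s$ such that some mechanism, on every input, returns a histogram within $\|\cdot\|$-distance $s$ of the input histogram with probability at least $0.9$. An optimal mechanism can be found by solving finitely many finite linear systems.

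**Definition 3.2 (Private estimator).** Each batch below consists of fresh samples.

1. *Initial ball.* Let $\hat\mu$ be the empirical measure of $n_*$ samples. For $s\in\{0,1,2,4,\dots,2^{h-2}\}$, let $g(s)$ be the largest $\hat\mu$-mass of a ball whose radius precedes $s$ in this list, with $g(0)=0$. Select $(y_0,s_0)$ by the exponential mechanism with score
$$\min\{\hat\mu(B(y,s))-0.7,\ 0.7-g(s)\}.$$
Start a list with this ball.
2. *Refinement.* For $j=J,J-1,\dots,0$, form the Whitney partition for the current envelope $u$. Count a batch of $n_j$ samples in each cell, and add independent Laplace noise of scale $2/\varepsilon$ to the counts. Append $(x,\theta u(x))$ for every cell $C_x$ whose noisy count is at least $2n_jm_j$.
3. *Support.* Prune the final list to obtain $Y$. Round $n_*$ samples to their nearest points of $Y$, giving a histogram $\chi$.
4. *Release.* Use one of the following rules.
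   - **(a)** Apply a mechanism attaining $\operatorname{Opt}(Y)$ and divide by $n_*$.
   - **(b)** Draw independent Laplace variables $\xi_y$ of scale $2/\varepsilon$. Return a probability measure nearest in $\|\cdot\|$ to
   $$[y_0]+\frac1{n_*}\sum_{y\in Y}(\chi_y+\xi_y)([y]-[y_0]).$$

**Theorem 3.3 (Upper bound).** Suppose that $\varepsilon n\ge C_1h$. With rule (a), the estimator is $(\varepsilon,\delta)$-private and $O(\Gamma)$-instance-optimal. With rule (b), it is $(\varepsilon,0)$-private and $O(\Gamma+(\varepsilon\Lambda)^{-1/2})$-instance-optimal.

**Sketch of Proof of Theorem 3.3.** Even the oracle has error at least a constant times $q(m)/\Gamma$. We can therefore afford to ignore structure of mass below $m$, and Step 2 reaches that resolution. Its threshold is too low to exclude all false selections. It does make each one polynomially unlikely in $h$, and this is enough to sum their costs over the $h$ scales.

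For rule (a), we turn the oracle into a mechanism that is accurate on all datasets in $Y^{n_*}$. The optimal mechanism for $Y$ is at least as accurate, and it does not depend on $\mu$. No formula for $R(\mu)$ is needed.

**Theorem 3.4 (Lower bound).** Suppose that $M$ contains points $x_0,x_1,\dots,x_H$, with $H\ge4$, whose distances $d_i=d(x_0,x_i)$ satisfy $d_1>0$ and $d_{i+1}\ge4d_i$. Let $\varepsilon n\ge\ln H$ and $\delta\le\varepsilon/(4H)$. If an $(\varepsilon,\delta)$-private estimator is $K$-instance-optimal, then
$$K\ge c\min\{\ln H,\sqrt{(\ln H)/\varepsilon}\}$$
for a universal constant $c>0$.

**Corollary 3.5 (Optimal factor).** Let $L\ge100$. Let $M$ be the grid $\{1,\dots,L\}^k$ with $k$ fixed, or a connected unweighted graph of diameter $L$ with $\lambda$ fixed. Suppose that $\delta\le1/n$ and $\varepsilon n\ge C\log L$ for a sufficiently large constant $C$. Then the best achievable factor is
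$$\Theta\Big(\min\Big\{\log\log L,\ \sqrt{(\log\log L)/\varepsilon}\Big\}\Big).$$

**Remark 3.6 (Sample size).** For $\delta=0$, a condition of this order on $n$ is necessary. Point masses have $R=0$, so a finite factor requires identifying each of them with probability $3/4$. Group privacy then gives $e^{\varepsilon n}\ge3|M|/4$.

**Complexity.** With rule (b), the running time is polynomial in $n$ and $|M|$, since the last projection is a linear program. Its factor is $O(\Gamma)$ whenever $\varepsilon\ge\Lambda^{-3}$. Rule (a) covers smaller $\varepsilon$, but uses linear systems of exponential size.

## 4 PROPERTIES OF THE ORACLE AND THE ESTIMATOR

Fix $\mu$ and $r>R(\mu)$. An *oracle* is a private estimator whose error is at most $r$ with probability at least $3/4$ under every $\nu\in\mathcal N(\mu)$. Put
$$\psi(m)=\min\{\sqrt{nm},\ \varepsilon nm\}.$$

### 4.1 What the Oracle Must Pay

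In this subsection, $m\le1/2$ is any number with $\psi(m)\ge1$. The statements also hold for a non-private oracle, with $r>R_\infty(\mu)$ and $\psi(m)=\sqrt{nm}$.

An *$m$-family* is a finite family of nonzero, nonnegative measures with $\sum_c\mu_c\le\mu$ and $|\mu_c|\le m$. Write $\zeta_c=\mu_c-|\mu_c|\mu$. The letter $\sigma$ denotes independent uniform signs.

**Lemma 4.1 (Disjoint test functions).** For an $m$-family and nonnegative 1-Lipschitz functions $f_c$ with disjoint supports,
$$\sum_c|\zeta_c(f_c)|\le256\,\psi(m)\,r.$$

**Lemma 4.2 (Radii and packings).**

1. $q(m)\lesssim\psi(m)r$.
2. For $s>0$, any set of points with $\rho_m\le s$ and pairwise distances greater than $4s$ has size at most $1+512\,\psi(m)r/(ms)$.

The next two bounds capture all scales at once.

**Lemma 4.3 (Random signs).** For an $m$-family with $\sum_c\mu_c=\mu$,
$$\mathbb E\Big\|\sum_c\sigma_c\zeta_c\Big\|\lesssim\sqrt{nm}\,r.$$

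**Lemma 4.4 (Poisson samples).** Let $\Pi_t$ be a Poisson process of intensity $t\mu$. For $0<t\le n$,
$$S(t):=\mathbb E\Big\|\sum_{x\in\Pi_t}\sigma_x([x]-\mu)\Big\|\lesssim\sqrt{tn}\,r.$$

### 4.2 The Selected Support

From now on, $m$ is given by (3.1), so $\psi(m)\lesssim\Gamma$. Abbreviate $\rho=\rho_m$ and $Z=Z_m$, and let $z(y)$ be a nearest point of $Z$ to $y$. Call a ball $(y,s)$ *true* if its $\mu$-mass exceeds $m$, and *false* otherwise. Equivalently, it is false if $\rho(y)>s$.

**Proposition 4.5 (Initial ball).** With probability at least $0.99$, the initial ball is true and its envelope $u_0$ satisfies $\int u_0\,d\mu\le41q(1/2)$.

**Proposition 4.6 (Refinement).** Condition on an initial ball with these properties. The final list and its envelope $u$ satisfy the following.

1. $\mathbb E\int u\,d\mu\lesssim\Gamma r$.
2. With probability at least $0.99$, $\sum_{(y,s)\text{ false}}\rho(y)\le\varepsilon nr$.
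3. For each $z\in Z$, the expected number of false balls with $z(y)=z$ is $O(h^{-2})$.

### 4.3 Releasing the Histogram

**Proposition 4.7 (From an oracle to all datasets).** For every nonempty $Y\subset M$,
$$\operatorname{Opt}(Y)\lesssim n\Gamma r+\frac1\varepsilon\sum_{y\in Y}\rho(y).$$

**Proposition 4.8 (Independent noise).** Condition on an initial ball as in Proposition 4.5. With probability at least $0.9$, the noise in rule (b) satisfies
$$\Big\|\sum_{y\in Y}\xi_y([y]-[y_0])\Big\|\lesssim nr\big(\Gamma+(\varepsilon\Lambda)^{-1/2}\big).$$

## 5 CONCLUSION

In fixed dimension, adapting to an unknown distribution in Wasserstein distance costs a constant factor without privacy and a doubly logarithmic factor with privacy. The latter cost is already incurred in finding the scale of one small cluster. We have not optimized the dependence on dimension, nor treated $\varepsilon>1$ or smaller samples under approximate privacy. Attaining the optimal factor in polynomial time when $\varepsilon\ll\Lambda^{-3}$ also remains open.

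---

# Supplementary Material

Section A gives the proofs, and Section B states the standard tools they use. The proofs for Section 4 do not rely on the theorems of Section 3.

## A PROOFS

### A.1 Proofs for Section 2

**For Lemma 2.3.** A later center $x'$ lies outside $B(x,\theta u(x))$ and has $u(x')\le u(x)$. This gives the separation. If $u(p)>0$, the centers in $B(p,u(p)/2)$ have $u\ge u(p)/2$, so their mutual distances exceed $\theta u(p)/2$. Doubling bounds their number. If $u(p)=0$, the ball is a single point. ∎

**For Lemma 2.4.** Two kept centers are farther apart than four times the larger radius, so the kept balls are disjoint.

Let $(y',s')$ attain $u(p)$. Some kept ball of radius at most $s'\le u(p)$ has its center $y''$ within $4s'$ of $y'$. Hence $d(p,y'')\le4u(p)$.

Suppose that $p$ lies in a kept ball $(y,s)$ and $u(p)<s/2$. Then $y''$ was kept before $(y,s)$ was scanned, and $d(y,y'')<3s$. This contradicts the rule for keeping $(y,s)$. ∎

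### A.2 Proofs and Results for Section 3

**For Theorem 3.1.** The quantity $\mathbb E\|\sum_{i\le l}\sigma_i([X_i]-\mu)\|$ is nondecreasing in $l$. A Poisson variable of mean $n$ is at least $n$ with probability at least $1/2$. Symmetrization and Lemma 4.4 therefore give
$$n\,\mathbb EW(\hat\mu_n,\mu)\le4S(n)\lesssim nr .$$
Let $r$ decrease to $R_\infty(\mu)$.

For a law on $\mathbb R^k$, choose a map $\pi$ onto a finite set with $\int d(x,\pi x)\,d\mu\le\eta$, and put $\mu'=\pi_\#\mu$. Replacing each point $y$ by a draw from $\mu(\cdot\mid\pi^{-1}y)$ sends any $\nu'\in\mathcal N(\mu')$ to some $\nu\in\mathcal N(\mu)$ with $W(\nu,\nu')\le2\eta$. Apply the oracle for $\mu$ to these draws, and project its answer onto the probability measures on the finite set. This shows that $R_\infty(\mu')\le2(r+2\eta)$.

The mean empirical errors of $\mu$ and $\mu'$ differ by at most $2\eta$. Apply the finite case, which is invariant under rescaling, and let $\eta\to0$. ∎

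**For Theorem 3.3.** Each sample enters exactly one step or round, which is private given the earlier outputs. This proves the privacy claims.

By Propositions 4.5 and 4.6 and Markov's inequality, with probability at least $0.97$ the initial ball is as in Proposition 4.5, $\int u\,d\mu\lesssim\Gamma r$, and $\sum_{\text{false}}\rho(y)\le\varepsilon nr$. For the true kept balls, Lemma 2.4 gives
$$\sum_{\text{true, kept}}\rho(y)\le\sum_{\text{true, kept}}s\le\frac2m\int u\,d\mu.\tag{A.1}$$
Since $\varepsilon nm\ge1$, Proposition 4.7 now yields $\operatorname{Opt}(Y)\lesssim n\Gamma r$.

Given $Y$, rounding the last batch moves its empirical measure by an expected distance of at most $4\int u\,d\mu$. By Jensen's inequality, $l\,\mathbb EW(\hat\mu_l,\mu)$ is nondecreasing in $l$. Theorem 3.1 and $R_\infty\le R$ thus show that the sampling error of this batch has mean $O(r)$. Outside a further event of probability $0.02$, we get $W(\chi/n_*,\mu)\lesssim\Gamma r$.

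Rule (a) adds at most $\operatorname{Opt}(Y)/n_*$, except with probability $0.1$. Rule (b) adds at most $2/n_*$ times the norm in Proposition 4.8. In both cases the total failure probability is less than $1/4$. The estimator does not depend on $r$, so we may let $r$ decrease to $R(\mu)$. ∎

The next lemma is used for both Theorem 3.4 and Proposition 4.7.

**Lemma A.1 (Mixtures).** Let $P_\nu$ be the output law of an $(\varepsilon,\delta)$-private estimator on $n$ draws from $\nu$. Suppose that $\nu=(1-\tau)\omega+\tau\omega'$ for probability measures $\omega,\omega'$, and put $t=n\tau$. For every event $S$,
$$e^{-\varepsilon t}P_\omega(S)-t\delta\le P_\nu(S)\le e^{2\varepsilon t}\big(P_\omega(S)+3t\delta\big).$$

*Proof.* Start with a sample from $\omega$, and independently replace each entry with probability $\tau$ by a draw from $\omega'$. The number $K\sim\operatorname{Bin}(n,\tau)$ of replacements is independent of the original sample. Group privacy gives
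$$\mathbb E[e^{-\varepsilon K}]P_\omega(S)-\delta\,\mathbb EK\le P_\nu(S)\le\mathbb E[e^{\varepsilon K}]P_\omega(S)+\delta\,\mathbb E[Ke^{\varepsilon K}].$$
Finally, $\mathbb Ee^{-\varepsilon K}\ge e^{-\varepsilon t}$, $\mathbb Ee^{\varepsilon K}\le e^{t(e^\varepsilon-1)}\le e^{2\varepsilon t}$, and $\mathbb E[Ke^{\varepsilon K}]\le te^\varepsilon e^{2\varepsilon t}$. ∎

**For Theorem 3.4.** Put $p=\ln H/(4\varepsilon n)$ and $\mu_i=(1-p)[x_0]+p[x_i]$.

An oracle for $\mu_i$ can count the occurrences of $x_i$, add Laplace noise of scale $1/\varepsilon$, and clip the result to $[0,n]$. Markov's inequality gives
$$R(\mu_i)\le4d_i\Big(\sqrt{2p/n}+\frac1{\varepsilon n}\Big).\tag{A.2}$$

Let $S_i=\{\nu:W(\nu,\mu_i)<pd_i/2\}$. On $S_i$, the distance to $[x_0]$ lies in $(pd_i/2,3pd_i/2)$, so these sets are disjoint. For any private estimator $A$, some $i$ therefore has $P_{[x_0]}(S_i)\le1/H$. By Lemma A.1,
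$$P_{\mu_i}(S_i)\le\sqrt H\Big(\frac1H+3np\delta\Big)\le\frac{1+\frac3{16}\ln H}{\sqrt H}<\frac34 .$$
Thus $\operatorname{err}(A,\mu_i)\ge pd_i/2$. Comparing this with (A.2) proves the theorem. ∎

**For Corollary 3.5.** Here $h=\Theta(\log L)$, and Theorem 3.3 gives the upper bound. A side of the grid, or a longest shortest path of the graph, contains $H=\Theta(\log L)$ points at distances $1,4,16,\dots$ from one endpoint, with $H\ge4$. Since $\delta\le1/n\le\varepsilon/(4H)$, Theorem 3.4 applies. ∎

### A.3 Proofs for Section 4

We use two observations repeatedly. First, a signed sum of nonnegative 1-Lipschitz functions with disjoint supports is a difference of two maxima, and so is 2-Lipschitz. For such functions and any $\zeta$ of mass zero,
$$\sum_c|\zeta(f_c)|\le2\|\zeta\|.\tag{A.3}$$
Second, for an $m$-family and $0<a\le1/4$, the probability measure
$$\nu_\sigma=\mu+a\sum_c\sigma_c\zeta_c$$
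has density in $[1-2a,1+2a]$ with respect to $\mu$. Hence it belongs to $\mathcal N(\mu)$.

**For Lemma 4.1.** Take $a=1/(16\psi(m))$, and let $\sigma,\sigma'$ differ only at $c$. The density of $\zeta_c$ has second moment at most $m$ under $\mu$. Thus $\nu_\sigma$ and $\nu_{\sigma'}$ have chi-square divergence at most $8a^2m$. By Pinsker's inequality, the two output laws of the oracle are within $2a\sqrt{nm}$ in total variation.

The two samples can also be coupled to differ in at most $2amn$ entries on average. For a private oracle, changing one entry moves the output law by at most $\varepsilon+\delta\le2\varepsilon$. This gives the second bound $4a\varepsilon nm$. By the choice of $a$, the total variation is at most $1/4$.

Draw $\sigma$ uniformly, and let $\hat\nu$ be the oracle's output. Put $g_c=a|\zeta_c(f_c)|$ and $G=\sum_cg_c$. Flipping $\sigma_c$ changes $\nu_\sigma(f_c)$ by $2g_c$. Consequently, the event
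$$E_c=\{|\hat\nu(f_c)-\nu_\sigma(f_c)|\ge g_c\}$$
has probability at least $(1-1/4)/2=3/8$.

The sum $\sum_cg_c\mathbf 1_{E_c}$ is always at most $G$. When the oracle succeeds, it is at most $2r$ by (A.3). Taking expectations gives $3G/8\le2r+G/4$. Hence $G\le16r$, as required. ∎

**For Lemma 4.2.** (1) Take the Whitney partition for $\rho_m$. For each center with $\rho_m(x)>0$, set $\mu_x=\mu|_{C_x}$ and
$$f_x=\min\big\{\rho_m(x)/10,\ (\rho_m(x)/5-d(\cdot,x))_+\big\}.$$
This function equals $\rho_m(x)/10$ on $C_x$, and its support has mass at most $m\le1/2$. Thus $|\mu_x|\le m$ and $\zeta_x(f_x)\ge|\mu_x|\rho_m(x)/20$.

If the supports of $f_x$ and $f_{x'}$ meet, the Lipschitz property of $\rho_m$ gives $d(x,x')\le\rho_m(x)/2$. By Lemma 2.3, the functions can therefore be divided into $\kappa$ classes, each with disjoint supports. Apply Lemma 4.1 to each class, and use $q(m)\le(1+\theta)\sum_x|\mu_x|\rho_m(x)$.

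(2) For each point $x$ of the set, choose $\mu_x\le\mu|_{B(x,s)}$ of mass $m$, and put $f_x=\min\{s,(2s-d(\cdot,x))_+\}$. The supports are disjoint, so at most one has mass greater than $1/2$. Every other point has $\zeta_x(f_x)\ge ms/2$. Apply Lemma 4.1. ∎

**For Lemma 4.3.** Let $G=\mathbb E\|\sum_c\sigma_c\zeta_c\|$ and $a=1/(80\sqrt{nm})$. A draw from $\nu_\sigma$ can be generated as follows. Choose a label $c$ with probability $|\mu_c|$, and toss a coin with heads probability $1/2+a\sigma_c$. On heads, draw from $\mu_c/|\mu_c|$. On tails, draw from $\mu$.

Generate $100n$ draws and reveal their labels and coins. Given these data, the signs are independent, with posterior means $b_c$. The two possible coin laws have relative entropy at most $22a^2$, and label $c$ occurs at most $100nm$ times on average. Pinsker's and Jensen's inequalities give
$$\mathbb Eb_c^2\le\mathbb E|b_c|\le\sqrt{1100a^2nm}\le1/2.$$

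Let $\sigma'$ be an independent draw from the posterior, and put $V=\|\sum_c(\sigma_c-\sigma'_c)\zeta_c\|$. Given the data, the coefficients are independent and symmetric, so their signs may be replaced by fresh uniform signs. Their absolute values are at most $2$ and have means $1-\mathbb Eb_c^2\ge1/2$. Jensen's inequality, contraction and the Kahane–Khintchine inequality imply
$$\mathbb EV\ge G/2,\qquad \mathbb EV^2\le8G^2.$$

The amplified oracle of Section B is within $3r$ of $\nu_\sigma$, except with probability $10^{-5}$. The same is true of $\nu_{\sigma'}$, because $\sigma'$ and $\sigma$ have the same joint law with the data. Hence $\Pr(aV>6r)\le2\cdot10^{-5}$. By Cauchy–Schwarz,
$$G/2\le\mathbb EV\le6r/a+0.02\,G.$$
This proves the lemma. ∎

**For Lemma 4.4.** We use the non-private versions of Lemmas 4.2 and 4.3.

First we record a comparison. Let $\sum_c\mu_c\le\mu$ and $\beta_c=\mu_c/|\mu_c|$. Let $I_c$ be independent indicators with $\Pr(I_c=1)\le t|\mu_c|e^{-t|\mu_c|}$. Then
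$$\mathbb E\Big\|\sum_c\sigma_cI_c(\beta_c-\mu)\Big\|\le S(t).\tag{A.4}$$
To see this, split $\Pi_t$ into independent processes of intensities $t\mu_c$ and a remainder. By Jensen's inequality, the mean norm does not increase if we drop the remainder, keep only the processes with exactly one point, and average over the locations. Contraction then gives (A.4).

Let $D=\sup_{0<t\le n}S(t)/\sqrt t$. By (2.1), $S(t)\le2tq(1/2)$. Thus $D$ is finite, and Lemma 4.2 gives $S(t)\lesssim\sqrt{tn}\,r$ for $t\le2$.

Now let $2\le t\le n$ and $m=1/t$. Each Voronoi cell of $Z_m$ contains its kept ball, and so has mass greater than $m$. Split the restriction of $\mu$ to each cell into identical measures $\mu_c$ of mass in $(m/2,m]$.

Replace each point mass in the process of intensity $t\mu_c$ by $\beta_c$. By (2.2), the expected cost is at most $8tq(m)\lesssim\sqrt{tn}\,r$. Let $N_c$ be the number of points of that process. Contraction and the triangle inequality give
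$$S(t)\le O(\sqrt{tn}\,r)+\sum_{j\ge1}\mathbb E\Big\|\sum_c\sigma_c\mathbf 1_{\{N_c\ge j\}}(\beta_c-\mu)\Big\|.$$
Each of the first four terms is at most $2t\,\mathbb E\|\sum_c\sigma_c\zeta_c\|\lesssim\sqrt{tn}\,r$, by Lemma 4.3.

For $j\ge5$, we have $\Pr(N_c\ge j)\le1/j!$. With $t_j=4t/j!$, we also have $t_j|\mu_c|e^{-t_j|\mu_c|}\ge1/j!$. By (A.4), the $j$th term is at most $S(t_j)\le D\sqrt{t_j}$.

Since $\sum_{j\ge5}\sqrt{4/j!}<1/2$, we conclude that $D\le O(\sqrt n\,r)+D/2$. ∎

**For Proposition 4.5.** Consider the least listed radius at which some ball has empirical mass at least $0.7$. Such a ball has nonnegative score. There are $h|M|$ candidates, the score has sensitivity $1/n_*$, and $\ln(h|M|)\lesssim h$. For large $C_1$, with probability $0.99$ the selected score is at least $-0.05$ and all candidate masses are estimated within $0.05$.

On this event, $\mu(B(y_0,s_0))\ge0.6$. The ball is therefore true, and $d(p,y_0)\le s_0+\rho_{1/2}(p)$ for every $p$.

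If $s_0>0$, every ball of the preceding radius has mass at most $0.8$. Hence every point is at distance at least $s_0/2$ from a set of mass at least $0.2$. By (2.1), $s_0\le20q(1/2)$. It follows that $\int u_0\,d\mu\le2s_0+q(1/2)\le41q(1/2)$. ∎

**For Proposition 4.6.** Since $2^j\le1/m$, we have $n_j\ge2^{-j/2}n/24$. Given the past, the cells of round $j$ are fixed. By the Chernoff and Laplace tail bounds, a cell of mass at most $m_j$ is selected, or a cell of mass at least $4m_j$ is missed, with probability at most
$$p_j=2e^{-\varepsilon n_jm_j/12}\le2h^{-C_02^{j/2}/288}.$$
For any prescribed constant $c>0$, a large $C_0$ ensures that
$$\sum_jp_j\le ch^{-3}.\tag{A.5}$$

*Part 1.* Fix a point $p$, and let $u$ and $u^+\le u$ be the envelopes before and after round $j$. Suppose that $\theta u(p)>\rho_{4\kappa m_j}(p)$. Then $B(p,\theta u(p))$ has mass greater than $4\kappa m_j$.

Every cell meeting this ball has its center within $3\theta u(p)$ of $p$. There are at most $\kappa$ such cells, so one of them, $C_x$, has mass at least $4m_j$. If it is selected, then
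$$u^+(p)\le\theta u(x)+d(p,x)\le5\theta u(p).$$
Whether or not the supposition holds, it follows that
$$\mathbb E[u^+(p)\mid\text{past}]\le100\rho_{4\kappa m_j}(p)+u(p)/4 .$$
Integrating and iterating, the final envelope satisfies
$$\mathbb E\int u\,d\mu\le100\sum_{j=0}^J4^{-j}q(4\kappa m_j)+41\cdot4^{-J-1}q(1/2).$$
We have $\psi(tm)\le t\psi(m)$ for $t\ge1$, and $1/m\lesssim2^J$. Lemma 4.2 therefore bounds the two kinds of terms by $q(4\kappa m_j)\lesssim2^j\Gamma r$ and $q(1/2)\lesssim2^J\Gamma r$. The series is geometric, which proves part 1.

*A weighted count of false balls.* Consider a weight $w\ge0$ on $M$ with two properties:

- **(W1)** $w(x)\lesssim w(y)$ whenever $d(x,y)\le\rho(x)/2$.
- **(W2)** $\sum_{x\in X}w(x)\lesssim h$ whenever all distinct $x,x'\in X$ satisfy $d(x,x')>\theta\rho(x)/2$.

Let $\Phi$ be the sum of $w(y)$ over the false balls in the current list. We claim that the Whitney centers of the next round have total weight $O(h(1+\Phi))$.

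The centers with $\rho(x)\le2u(x)$ contribute $O(h)$, by Lemma 2.3 and (W2). Assign every other center $x$ to a ball $(y,s)$ with $u(x)=s+d(x,y)$. Then $d(x,y)<\rho(x)/2$, so $w(x)\lesssim w(y)$. Moreover,
$$\rho(y)\ge\rho(x)-d(x,y)>2u(x)-d(x,y)\ge s,$$
so this ball is false. The centers assigned to it at distances in $[2^i,2^{i+1})$ are more than $\theta2^i$ apart. Each ball thus receives $O(h)$ centers, proving the claim.

A new false ball comes from a cell of mass at most $m\le m_j$. Therefore
$$\mathbb E[1+\Phi^+\mid\text{past}]\le(1+O(hp_j))(1+\Phi).$$
Initially $\Phi=0$. By (A.5), its final value satisfies
$$\mathbb E\Phi\le h^{-2}/100.\tag{A.6}$$
We apply this to two weights. In checking (W2), we group the points of $X$ by $\rho(x)\in(2^{i-1},2^i]$, for $0\le i\le h-2$. Points in group $i$ are more than $\theta2^{i-2}$ apart. Both weights vanish where $\rho=0$.

*Part 2.* Take $w=\min\{1,\rho/(\varepsilon nr)\}$. Property (W1) holds because $\rho$ is 1-Lipschitz. By doubling, a constant fraction of group $i$ has pairwise distances greater than $4\cdot2^i$. Lemma 4.2 and $\psi(m)\le\varepsilon nm$ show that the group has $O(1+\varepsilon nr/2^i)$ points. Its weight is $O(1)$, proving (W2).

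By (A.6), $\Phi<1$ with probability at least $0.99$. On that event no term is truncated, which gives part 2.

*Part 3.* Let $\ell=\lceil\log_2\lambda\rceil+1$. Where $\rho(x)>0$, take
$$w(x)=\Big(\frac{\rho(x)}{\rho(x)+d(x,z)}\Big)^{\ell}.$$
Property (W1) holds with constant $4^\ell$. Group $i$ has $O(\lambda^l)$ points within distance $2^{i+l}$ of $z$. Its weight is thus $O(\sum_{l\ge0}\lambda^l2^{-\ell l})=O(1)$, proving (W2).

By (2.2), a false ball with $z(y)=z$ has $w(y)\ge5^{-\ell}$. Now apply (A.6). ∎

**For Proposition 4.7.** We construct a mechanism that uses $\mu$, $r$ and the oracle. Its existence is enough to bound $\operatorname{Opt}(Y)$.

*A short path through $Z$.* By (2.2) and Lemma 4.2, $\sum_{z\in Z}\rho(z)\lesssim\varepsilon nr$. Consider a subset of $Z$ with pairwise distances greater than $s$. It has $O(\varepsilon nr/s)$ points with $\rho>s/4$. By Lemma 4.2, it has at most $1+O(\varepsilon nr/s)$ other points.

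Let $N(s)$ be the number of components of the graph on $Z$ that joins points at distance at most $s$. We have shown that $N(s)-1\lesssim\varepsilon nr/s$. Also, $N$ is constant on $(0,1)$. A minimum spanning tree of $Z$ therefore has length
$$\int_0^\Delta(N(s)-1)\,ds\lesssim h\varepsilon nr.$$
Traverse this tree to order $Z$ as $z_1,\dots,z_K$. By (2.2), $\|[z_K]-\mu\|$ is at most the length of the resulting path plus $4q(m)$. Hence
$$\sum_{i<K}d(z_i,z_{i+1})+\|[z_K]-\mu\|\lesssim h\varepsilon nr.\tag{A.7}$$

*The mechanism.* Let $\chi$ be any input histogram, and put $\omega_i=\sum_{y:z(y)=z_i}\chi_y$. Then
$$\chi=n_*\mu+\sum_y\chi_y([y]-[z(y)])+\sum_i\omega_i([z_i]-\mu).\tag{A.8}$$
Release $\tilde\chi=\chi+\eta$ and $\tilde\omega=\omega+\xi$, where all noise coordinates are independent Laplace variables of scale $b=6/\varepsilon$. We use the oracle to estimate and remove most of $\xi$.

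Put $T=nm$ and $c_0=0$. Let $v_i$ be $c_{i-1}+\xi_i$ clipped to $[-T,T]$, and carry the excess
$$c_i=c_{i-1}+\xi_i-v_i$$
to the next point of the path. Let $\beta_i$ be $\mu$ conditioned on $B(z_i,\rho(z_i))$. With $\gamma=1/1800$, define
$$\nu_v=\mu+\frac\gamma n\sum_iv_i(\beta_i-\mu).$$
The balls are disjoint and have mass greater than $m$. Thus the density of $\nu_v$ lies in $[1-2\gamma,1+2\gamma]$, and $\nu_v\in\mathcal N(\mu)$.

Run the amplified oracle on fresh draws from $\nu_v$, obtaining $\hat\nu$. Substitute $\tilde\chi$ and $\tilde\omega$ into the right side of (A.8), and subtract $(n/\gamma)(\hat\nu-\mu)$. Return a nearest integer histogram of mass $n_*$ on $Y$. This projection at most doubles the error.

*Privacy.* Each Laplace release is $(\varepsilon/3,0)$-private. Fix $\tilde\omega$, and use primes for a neighboring input. Then $\sum_i|\xi_i-\xi'_i|\le2$. Both the clipped value and the excess are nondecreasing functions of their sum, so
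$$|v_i-v'_i|+|c_i-c'_i|\le|c_{i-1}-c'_{i-1}|+|\xi_i-\xi'_i|.$$
Summing gives $\sum_i|v_i-v'_i|\le2$.

Hence $\nu_v$ and $\nu_{v'}$ are within $2\gamma/n$ in total variation, and share a mixture component of weight $1-2\gamma/n$. Apply both inequalities of Lemma A.1 with $t=2\gamma$. Each oracle run is then $(6\gamma\varepsilon,9\gamma\delta)$-private. Composing the 100 runs with the two Laplace releases gives $(\varepsilon,\delta)$-privacy.

*Accuracy.* Summation by parts shows that the error before projection equals
$$\begin{aligned}
&\sum_y\eta_y([y]-[z(y)])+\sum_iv_i([z_i]-\beta_i)+\frac n\gamma(\nu_v-\hat\nu)\\
&\qquad+\sum_{i<K}c_i([z_i]-[z_{i+1}])+c_K([z_K]-\mu).
\end{aligned}$$
By (2.2), the first sum has mean norm at most $4b\sum_y\rho(y)$. The second has norm at most $T\sum_i\rho(z_i)\le2nq(m)\lesssim n\Gamma r$. The third term has norm at most $3nr/\gamma$, except with probability $10^{-5}$.

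The carries obey the queueing inequality $|c_i|\le(|c_{i-1}|+|\xi_i|-T)_+$ (Lindley, 1952). Therefore
$$|c_i|\le\sum_{l=1}^i\big(|\xi_{i-l+1}|+\dots+|\xi_i|-lT\big)_+.$$
Use $t_+\le2be^{t/(2b)}$ and $\mathbb Ee^{|\xi_i|/(2b)}=2$. Since $2e^{-T/(2b)}=2h^{-C_0/12}\le1/h$, we get
$$\mathbb E|c_i|\le2b\sum_{l\ge1}h^{-l}\le4b/h.$$
By (A.7), the terms containing carries have mean norm $O(nr)$. Markov's inequality now gives the asserted accuracy with probability at least $0.9$, for every input. ∎

**For Proposition 4.8.** Put $G=r\sqrt{n/m}$, so that $G/\varepsilon\lesssim nr(\varepsilon\Lambda)^{-1/2}$.

*True balls.* Consider any disjoint true balls $(y,s_y)$ and independent Laplace variables $\eta_y$ of scale one. We claim that
$$\mathbb E\Big\|\sum_y\eta_y([y]-[y_0])\Big\|\lesssim G+\sum_ys_y.\tag{A.9}$$
There are at most $1/m$ balls, and $\|[y_0]-\mu\|\lesssim q(1/2)\lesssim\sqrt n\,r$. Replacing $[y_0]$ by $\mu$ therefore has expected cost $O(G)$. Replacing each $[y]$ by the conditional law $\beta_y$ of $\mu$ on its ball has expected cost at most $\sum_ys_y$.

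Next, $|\eta_y|\le\sum_{j\ge0}\mathbf 1_{\{|\eta_y|\ge j\}}$. By contraction, it remains to sum
$$a_j=\mathbb E\Big\|\sum_y\sigma_y\mathbf 1_{\{|\eta_y|\ge j\}}(\beta_y-\mu)\Big\|.$$
For $j\ge3$, apply (A.4) to the measures $m\beta_y$ with $t=2e^{-j}/m$. Lemma 4.4 gives $a_j\lesssim e^{-j/2}G$. For $j<3$, Jensen's inequality and contraction give $a_j\le e^3a_3$. This proves (A.9).

By (A.1) and Proposition 4.6, the true kept balls contribute mean norm $O((G+\Gamma r/m)/\varepsilon)=O(G/\varepsilon+n\Gamma r)$.

We may also apply (A.9) to the balls of $Z$. Together with (2.2), Lemma 4.2 and Jensen's inequality, this gives
$$G_Z:=\mathbb E\Big\|\sum_{z\in Z}\sigma_z([z]-[y_0])\Big\|\lesssim G.$$

*A bound using only second moments.* If $\mathbb E\,\Xi_z\Xi_{z'}=0$ for $z\ne z'$ and $\mathbb E\,\Xi_z^2\le1$, then
$$\mathbb E\Big\|\sum_{z\in Z}\Xi_z([z]-[y_0])\Big\|\lesssim hG_Z.\tag{A.10}$$
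To prove this, for $-1\le i\le h-2$ choose a maximal set containing $y_0$ with pairwise distances greater than $2^i$. Let $\pi_i$ be a nearest-point map onto it. Then $\pi_{-1}$ is the identity and $\pi_{h-2}\equiv y_0$. Expand $[z]-[y_0]$ as the sum of the differences $[\pi_iz]-[\pi_{i+1}z]$.

At level $i$, points within $2^{i-1}$ of $y_0$ contribute zero. Group the other points of $Z$ by the pair $(\pi_iz,\pi_{i+1}z)$. The level contributes mean norm at most $3\cdot2^i\sum_Q\sqrt{|Q|}$, where $Q$ ranges over the groups.

The function $f_Q=(2^{i-1}-d(\cdot,Q))_+$ vanishes at $y_0$. By doubling, its support meets $O(1)$ of the other supports. Divide these functions into $O(1)$ classes with disjoint supports. Khintchine's inequality and (A.3) give
$$2^i\sum_Q\sqrt{|Q|}\lesssim\sum_Q\mathbb E\Big|\sum_z\sigma_zf_Q(z)\Big|\lesssim G_Z.$$
Summing over the levels proves (A.10).

*False balls.* Move each false kept center $y$ to $z(y)$. On the event in Proposition 4.6(2), the conditional expected cost is $O(nr)$ by (2.2).

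Let $\Xi_z$ be the sum of the noise variables moved to $z$. Given the list of balls, these sums are independent and centered. By Proposition 4.6(3), $\mathbb E\,\Xi_z^2\lesssim(\varepsilon h)^{-2}$. Hence (A.10) bounds their contribution by $O(G/\varepsilon)$ in expectation.

Applying Markov's inequality to the three contributions proves the proposition. ∎

## B BRIEF REVIEWS

**For Random Signs.** For vectors $v_c$ in a normed space, the first and second moments of $\|\sum_c\sigma_ct_cv_c\|$ are convex in $t$ and nondecreasing in each $|t_c|$. This is the contraction principle. For independent centered vectors $V_i$, symmetrization states that
$$\mathbb E\Big\|\sum_iV_i\Big\|\le2\,\mathbb E\Big\|\sum_i\sigma_iV_i\Big\|$$
(Ledoux and Talagrand, 1991). The Kahane–Khintchine inequality, in the form of Latała and Oleszkiewicz (1994), is
$$\mathbb E\Big\|\sum_c\sigma_cv_c\Big\|^2\le2\Big(\mathbb E\Big\|\sum_c\sigma_cv_c\Big\|\Big)^2.$$

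**For Differential Privacy.** We use the following standard facts (Dwork and Roth, 2014).

- Adding independent Laplace noise of scale $2/\varepsilon$ to a histogram is $(\varepsilon,0)$-private.
- The exponential mechanism on $N$ candidates, with a score of sensitivity $s$, is $(\varepsilon,0)$-private. With probability at least $1-\eta$, its score is within $2s\ln(N/\eta)/\varepsilon$ of the maximum.
- Privacy parameters add under adaptive composition.
- For samples differing in at most $K$ entries, group privacy gives $\Pr(A(X)\in S)\le e^{\varepsilon K}(\Pr(A(X')\in S)+K\delta)$.

**For Amplification.** Run the oracle on 100 independent samples of size $n$. Return an output that is within $2r$ of more than half of the outputs, or the first output if there is none. By Hoeffding's inequality, more than half of the runs are within $r$ of the truth, except with probability $e^{-12.5}<10^{-5}$. In that case the returned measure is within $3r$ of the truth.
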